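# Quasi-random numbers for Gauss copulas: a one-third law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely quasi-random samples from a Gauss copula follow that copula. For $n$ points produced by the conditional distribution method, bounds of Hlawka–Mück type give a discrepancy of order about $n^{-1/d}$. We show that the true exponent does not vanish with the dimension $d$. For every correlation matrix and every low-discrepancy point set, the expected discrepancy is, up to logarithms, at most $n^{-1/3}$ under a random shift modulo one and at most $n^{-1/5}$ under a random digital shift. As $d\to\infty$, the exponent $1/3$ is exact for lattice rules and for Sobol' points shifted modulo one. Quasi-random samples can thus be worse than Monte Carlo samples by a power of $n$. For digitally shifted Sobol' points and $d\ge13$, this happens for a dense $G_\delta$ set of Gauss or $t$ copulas. For Lebesgue-almost every Gauss copula, the Monte Carlo exponent is recovered.

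## 1 Introduction

Many risk calculations require an expectation $\mathbb E[\Psi(\boldsymbol U)]$, where $\boldsymbol U$ follows a $d$-dimensional copula $C$. Cambou, Hofert and Lemieux (2017) estimate it by randomly shifting a low-discrepancy point set $P_n$ and passing it through a sampling algorithm, such as the conditional distribution method (CDM). By the generalized Koksma–Hlawka inequality, the error is controlled by the discrepancy $D_C^*$ of the resulting sample with respect to $C$.

Their plots suggest that the transformation preserves low discrepancy, and their experiments favour it over Monte Carlo. The only bound they have for $D_C^*$, however, is that of Hlawka and Mück (1972), of order $D^*(P_n)^{1/d}$, and they ask how conservative it is. The answer could lie anywhere between a curse of dimensionality and the rate $1/n$.

We answer this question for Gauss copulas. Let $\alpha_d$ be the supremum of all $\alpha$ such that $\mathbb E D_C^*=O(n^{-\alpha})$ uniformly over $d$-dimensional Gauss copulas. Theorems 1–3 give the following bounds, in which $o(1)$ refers to $d\to\infty$.

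| Input to the CDM | Worst-case exponent |
|---|---|
| Independent uniform points (known) | $\alpha_d=\frac12$ |
| Low-discrepancy lattices, shift modulo one | $\frac13\le\alpha_d\le\frac13+\frac2{3d}$ |
| Sobol' points, shift modulo one | $\frac13\le\alpha_d\le\frac13+o(1)$ |
| Sobol' points, digital shift | $\frac15\le\alpha_d\le\min\{\frac49+\frac2{3d},\ \frac13+o(1)\}$ |
| Generalized Halton points, digital shift | $\frac15\le\alpha_d\le\frac13+O(\frac{\log\log d}{\log d})$ |

The last two rows are the generators used by Cambou et al. Both directions are governed by the normal quantile function. Its curvature spreads the spectrum of a transformed plane wave, which removes the curse of dimensionality. Its inflection point at the median concentrates part of that spectrum again, which produces the exponent $1/3$.

Let us place this among earlier results. Point sets with discrepancy $n^{-1}\log^{O(d)}n$ exist for every measure (Aistleitner and Dick 2014; Aistleitner et al. 2018), but they are built for the measure at hand. Cui et al. (2023) treat mixtures of product measures, and Basu and Owen (2016) treat smooth composed integrands. The rates of He and Wang (2015) for discontinuous integrands require scrambling, which is a stronger randomization than a shift; see Owen (2026) for a survey. For general convex sets, lattices cannot improve on $n^{-1/d}$ (Pillichshammer and Sonnleitner 2020). We know of no earlier dimension-free bound on $D_C^*$ for shifted CDM samples, and of no earlier proof that such samples can lose to Monte Carlo.

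Several ideas are borrowed. Random shifts, curvature and inflection points have a long history in lattice point counting (Kendall 1948; Randol 1969; Colin de Verdière 1977). The bilinear estimate in Proposition 2 follows Hörmander (1973). Trigonometric products over digits go back to Gelfond (1968). The representation by half-spaces in Lemma 3 is of the kind used by Barron (1993) and Ongie et al. (2020).

Section 2 recalls the generators and their randomizations, and Section 3 the sampling algorithms. Section 4 contains the main results, and Section 5 discusses them. Technical proofs are collected in the appendix.

## 2 Quasi-random numbers

### 2.1 Discrepancy

Let $P_n=\{\boldsymbol v_0,\dots,\boldsymbol v_{n-1}\}\subset[0,1)^d$, with $d\ge2$, have empirical measure $\mu_n$ and star discrepancy $D=D^*(P_n)$. Put $\Lambda=\log(e/D)$. With $\lambda$ denoting Lebesgue measure, every axis-parallel box $B$ satisfies
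$$|\mu_n(B)-\lambda(B)|\le2^dD.\tag{1}$$
For a sample $\boldsymbol u_0,\dots,\boldsymbol u_{n-1}$ and a copula $C$, set
$$D_C^*=\sup_{\boldsymbol z}\Big|\frac1n\#\{i:\boldsymbol u_i\le\boldsymbol z\}-C(\boldsymbol z)\Big|.$$
For independent samples from $C$, $\mathbb ED_C^*$ is of order $n^{-1/2}$.

We write $\mathrm e(x)=\exp(2\pi\mathrm ix)$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Implied constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, on the bases and on parameters declared fixed. They never depend on $n$ or on the correlation matrix.

### 2.2 Low-discrepancy sequences

We use three constructions; see Niederreiter (1992) and Dick and Pillichshammer (2010).

A *lattice rule* is $\mathcal L\cap[0,1)^d$, where $\mathcal L\supset\mathbb Z^d$ is a lattice of covolume $1/n$. Lattice rules with $D\lesssim n^{-1}\log^dn$ exist for every $n\ge2$.

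In a *binary digital sequence*, the digits of each coordinate of $\boldsymbol v_i$ are obtained by applying a matrix $(m_{l,r})$ over $\mathbb F_2$ to the digits of $i$. If it is a $(t,d)$-sequence, its first $2^m$ points are equidistributed over dyadic boxes of volume at least $2^{t-m}$. The *Sobol' sequence* is an example. After the first, its coordinates correspond to the primitive polynomials over $\mathbb F_2$, in order of increasing degree. The matrix belonging to $p=x^k+a_1x^{k-1}+\dots+a_k$ is upper triangular with unit diagonal, and
$$m_{l,r}+a_1m_{l,r-1}+\dots+a_km_{l,r-k}=m_{l-k,r-k},\qquad r>k,\tag{2}$$
where entries with a nonpositive index are zero. The initial direction numbers are arbitrary throughout.

In the *generalized Halton sequence* (Faure and Lemieux 2009), the base $b_j$ is the $j$th prime. If $i=\sum_li_{j,l}b_j^{l-1}$, the $l$th digit of $v_{i,j}$ is $f_ji_{j,l}\bmod b_j$, with a fixed multiplier $f_j\not\equiv0$.

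### 2.3 Randomized quasi-Monte Carlo

Let $\boldsymbol\sigma$ be uniform on $[0,1)^d$ and put $\tilde{\boldsymbol v}_i=\boldsymbol v_i+\boldsymbol\sigma$. For a *shift modulo one*, the addition is modulo one. For a *digital shift*, it is digitwise in base $b_j$ in coordinate $j$. In both cases,
$$D^*(\{\tilde{\boldsymbol v}_i\})\lesssim D\Lambda^d\quad\text{almost surely}.\tag{3}$$
For the first shift this follows from (1). For the second, note that an anchored box lies between two unions of $O(\Lambda^d)$ elementary boxes whose volumes differ by $O(D)$, and that the shift permutes elementary boxes.

The univariate characters of the first shift are $\chi_h(v)=\mathrm e(hv)$, $h\in\mathbb Z$. Those of the second are the Walsh functions $\chi_h(v)=\mathrm e(\sum_lh_lv_l/b)$, where $h=\sum_lh_lb^{l-1}\ge0$ and $v=\sum_lv_lb^{-l}$. The *level* of $h$ is the least $L\ge0$ with $|h|<b^L$; for the first shift we take $b=2$. A *block of length $N$* is a set $\{aN,\dots,(a+1)N-1\}$, where $N$ is a power of $b$.

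Put $\chi_{\boldsymbol h}=\prod_j\chi_{h_j}$, $\hat f(\boldsymbol h)=\int f\bar\chi_{\boldsymbol h}$ and $\hat\mu(\boldsymbol h)=\int\chi_{\boldsymbol h}\,d\mu_n$. As a function of $\boldsymbol\sigma$, the error $\operatorname{err}(f)=\frac1n\sum_if(\tilde{\boldsymbol v}_i)-\int f$ has mean zero and coefficients $\hat f(\boldsymbol h)\hat\mu(\boldsymbol h)$ for $\boldsymbol h\ne\boldsymbol0$. Hence
$$\mathbb E|\operatorname{err}(f)|^2=\sum_{\boldsymbol h\ne\boldsymbol0}|\hat f(\boldsymbol h)|^2|\hat\mu(\boldsymbol h)|^2,\tag{4}$$
$$\mathbb E|\operatorname{err}(f)|\ge|\hat f(\boldsymbol h)|\,|\hat\mu(\boldsymbol h)|\qquad(\boldsymbol h\ne\boldsymbol0).\tag{5}$$

**Lemma 1 (Large sieve).** *If $B$ is a product of blocks of lengths $N_1,\dots,N_d$, then*
$$\sum_{\boldsymbol h\in B}|\hat\mu(\boldsymbol h)|^2\lesssim1+D\prod_jN_j.$$
*For the shift modulo one, the sum over all $\boldsymbol h\neq\boldsymbol0$ with $|h_j|<N_j$ is $\lesssim D\prod_jN_j$.*

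*Proof.* Let $k(\boldsymbol h)=\prod_j(1-|h_j|/(2N_j))^+$ for the first shift, and $k(\boldsymbol h)=\prod_j\mathbb 1\{h_j<N_j\}$ for the second. The kernel $K=\sum k(\boldsymbol h)\chi_{\boldsymbol h}$ is a product of Fejér kernels, or $\prod_j N_j$ times the indicator of a box. It is nonnegative with integral one, and its translates have Hardy–Krause variation $\lesssim\prod_jN_j$. The Koksma–Hlawka inequality gives
$$\sum_{\boldsymbol h}k(\boldsymbol h)|\hat\mu(\boldsymbol h)|^2=\frac1{n^2}\sum_{i,i'}K(\boldsymbol v_i-\boldsymbol v_{i'})\le1+O\Big(D\prod_jN_j\Big).$$
Subtracting the term $\boldsymbol h=\boldsymbol0$ proves the second claim. Translating $\boldsymbol h$ by the first element of $B$ multiplies each term of the double sum by a number of modulus one, which proves the first. ∎

## 3 Quasi-random copula samples

### 3.1 Conditional distribution method

Let $\Sigma=AA^\top$ be a positive definite correlation matrix with Cholesky factor $A$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $q=\Phi^{-1}$. Univariate functions act on vectors componentwise.

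For the Gauss copula, the CDM is
$$\boldsymbol v\mapsto\Phi(AY(\boldsymbol v)),\qquad Y(\boldsymbol v)=q(\boldsymbol v).$$
For the $t$ copula with $\nu$ degrees of freedom, it is $\boldsymbol v\mapsto t_\nu(AY(\boldsymbol v))$, with
$$Y_j=\Big(\frac{\nu+Y_1^2+\dots+Y_{j-1}^2}{\nu+j-1}\Big)^{1/2}t_{\nu+j-1}^{-1}(v_j).$$
Indeed, these maps are triangular, their $j$th component increases in $v_j$, and they produce the right law. These properties characterize the CDM.

In both cases, $Y:(0,1)^d\to\mathbb R^d$ is a smooth diffeomorphism. It is odd about $\boldsymbol v^*=(\frac12,\dots,\frac12)$, and its Jacobian there is diagonal.

### 3.2 Stochastic representations

The $t$ copula can also be sampled from $d+1$ uniforms, by
$$(v_0,\boldsymbol v)\mapsto t_\nu\big(\sqrt{W(v_0)}\,Aq(\boldsymbol v)\big),\tag{6}$$
where $W$ is the quantile function of $\nu/\chi^2_\nu$.

## 4 Analyzing the discrepancy of the transformed samples

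### 4.1 Upper bounds for every correlation matrix

**Theorem 1 (Dimension-free exponents).** *For every point set $P_n$ and every Gauss copula $C$, the CDM sample satisfies*
$$\mathbb ED_C^*\lesssim D^\alpha\Lambda^{3d},$$
*with $\alpha=1/3$ for a shift modulo one, and $\alpha=1/5$ for a digital shift in any bases.*

The first step is a version of Esseen's smoothing inequality, which reduces the problem to characteristic functions.

**Lemma 2 (Smoothing).** *Let $\boldsymbol X$ be centered normal with distribution function $F$ and marginal variances in $[1,4]$. Let $F_n$ be the empirical distribution function of $\boldsymbol x_0,\dots,\boldsymbol x_{n-1}$, and put $\Delta(\boldsymbol\omega)=\frac1n\sum_i\mathrm e(\boldsymbol\omega\cdot\boldsymbol x_i)-\mathbb E\,\mathrm e(\boldsymbol\omega\cdot\boldsymbol X)$. For $T\ge2$,*
$$\sup|F_n-F|\lesssim\frac1T+\frac{\#\{i:|\boldsymbol x_i|_\infty>T/2\}}n+\int_{[-T,T]^d}|\Delta(\boldsymbol\omega)|\prod_j\min\Big(T,\frac1{|\omega_j|}\Big)d\boldsymbol\omega.$$

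For $\boldsymbol x_i=Aq(\tilde{\boldsymbol v}_i)$, we have
$$\Delta(\boldsymbol\omega)=\operatorname{err}(g_{\xi_1}\otimes\dots\otimes g_{\xi_d}),\qquad g_\xi(v)=\mathrm e(\xi q(v)),\quad\boldsymbol\xi=A^\top\boldsymbol\omega.$$
The integrand is therefore a product, whatever the correlation matrix. Freezing $g_\xi$ outside $[\delta,1-\delta]$ changes it on a set of measure $2\delta$ and leaves a function of total variation $\lesssim|\xi|\sqrt{\log(1/\delta)}$. We call this *clipping at $\delta$*.

The next two propositions show that the spectrum of $g_\xi$ is spread out. They are proved in the appendix, as is Lemma 2.

**Proposition 1 (Fourier coefficients).** *For the shift modulo one, let $S_L$ be the set of indices of level $L$. Uniformly in $\xi$ and in $0\le l\le L$,*
$$\sum_B\max_{h\in B\cap S_L}|\hat g_\xi(h)|^2\lesssim2^{-2l/3},$$
*where $B$ runs over the blocks of length $2^l$ that meet $S_L$.*

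**Proposition 2 (Walsh coefficients).** *For the digital shift in base $b$, let $N$ be the least power of $b$ with $N\ge\max(1,|\xi|)$. Then*
$$\sum_B\max_{h\in B}|\hat g_\xi(h)|^2\lesssim N^{-1/2}\log^3(2N),$$
*where $B$ runs over the blocks of length $N$.*

*Proof of Theorem 1.* We may assume that $D$ is small. Apply Lemma 2 with $T=D^{-\alpha}$. Each $\boldsymbol x_i$ is normal, so the counting term has expectation $O(1/T)$. The weight in the integral has total mass $O(\Lambda^d)$. It therefore suffices to show that
$$\mathbb E|\Delta(\boldsymbol\omega)|\lesssim D^\alpha\Lambda^{3d/2}\qquad\text{whenever }|\boldsymbol\xi|_\infty\le dT.$$

*Shift modulo one.* Clipping at $D$ gives
$$\sum_{|h|\ge D^{-2}}|\hat g_{\xi_j}(h)|^2\lesssim D+(1+\xi_j^2)\Lambda D^2\lesssim D.$$
Since $|\hat\mu|\le1$, the indices with some $|h_j|\ge D^{-2}$ contribute $O(D)$ to (4). The remaining indices lie in $O(\Lambda^d)$ sets $S_{L_1}\times\dots\times S_{L_d}$. Put $L=\sum_jL_j\geq1$.

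If $2^L\le1/D$, use Proposition 1 with $l=L_j$ and the second part of Lemma 1. Such a set contributes $\lesssim2^{-2L/3}D2^L\le D^{2/3}$.

Otherwise, choose $l_j\le L_j$ with $2^{\sum l_j}\asymp1/D$, and split the set along products of blocks of lengths $2^{l_j}$. By Lemma 1, $|\hat\mu|^2$ has a bounded sum over each product. By Proposition 1, the set contributes $\lesssim\prod_j2^{-2l_j/3}\asymp D^{2/3}$. Thus $\mathbb E|\Delta|^2\lesssim D^{2/3}\Lambda^d$.

*Digital shift.* Let $N_j\lesssim D^{-1/5}$ be associated with $\xi_j$ as in Proposition 2. If $\prod_jN_j\le D^{-4/5}$, clip each factor at $D$. The Koksma–Hlawka inequality and (3) give
$$\mathbb E|\Delta|\lesssim D+D\Lambda^d\prod_j(N_j\Lambda^{1/2})\lesssim D^{1/5}\Lambda^{3d/2}.$$

Otherwise, let $k$ be least such that $\prod_{j\le k}N_j>D^{-4/5}$. This product is $O(1/D)$. Split (4) along blocks of length $N_j$ for $j\le k$, and of length one for $j>k$. Lemma 1, Proposition 2 for $j\le k$ and Parseval's identity for $j>k$ give
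$$\mathbb E|\Delta|^2\lesssim\prod_{j\le k}N_j^{-1/2}\Lambda^3\le D^{2/5}\Lambda^{3d}.\qquad∎$$

The proof applies to any factorization $\Sigma=AA^\top$, including principal components. It also covers the $t$ copula when sampled by (6).

**Corollary 1 ($t$ copulas).** *For $P_n\subset[0,1)^{d+1}$ and the sampler (6), $\mathbb ED_C^*\lesssim D^{\alpha/(1+\alpha)}\Lambda^{3d}$. The exponent is $1/4$ for a shift modulo one and $1/6$ for a digital shift.*

*Proof.* Split the range of $v_0$ into $M\asymp D^{-\alpha/(1+\alpha)}$ equal intervals, with $M$ a power of the base. Condition on the shift of that coordinate. By (1), each interval receives a fraction $1/M+O(D)$ of the points, and their other coordinates have star discrepancy $O(MD)$ before being shifted.

On each interval, the event $\{Aq(\boldsymbol v)\le\boldsymbol z/\sqrt{W(v_0)}\}$ lies between two Gaussian orthant events. Every threshold $z_j/\sqrt{W(v_0)}$ is monotone in $v_0$, so the gaps between their probabilities add up to at most $d$. Theorem 1 now gives $\mathbb ED_C^*\lesssim1/M+MD+(MD)^\alpha\Lambda^{3d}$. ∎

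### 4.2 Lower bounds

We now show that the standard generators do not reach the Monte Carlo exponent in the worst case.

**Theorem 2 (Slower than Monte Carlo).** *Sample the Gauss copulas, or the $t$ copulas with fixed $\nu$, by the CDM. For all large $n$, the following hold.*

1. *For every lattice rule shifted modulo one,*
$$\sup_\Sigma\mathbb ED_C^*\gtrsim n^{-\frac13-\frac2{3d}}.$$
2. *For every digitally shifted generalized Halton sequence,*
$$\sup_\Sigma\mathbb ED_C^*\gtrsim n^{-\frac13-\varepsilon_d},\qquad\varepsilon_d=O\Big(\frac{\log\log d}{\log d}\Big).$$
3. *Fix a binary digital $(t,d)$-sequence, $\varepsilon>0$ and a nonempty open set $\mathcal U$ of correlation matrices. Under a digital shift,*
$$\sup_{\Sigma\in\mathcal U}\mathbb ED_C^*\gtrsim n^{-\frac49-\frac2{3d}-\varepsilon}.$$

**Corollary 2 (Generic copulas).** *In case 3, let $\alpha>\frac49+\frac2{3d}$. For all $\Sigma$ in a dense $G_\delta$ set, $n^\alpha\,\mathbb ED_C^*$ is unbounded along $n=2^m$. If $d\ge13$, one can take $\alpha<1/2$.*

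For Sobol' points in high dimension, the exponent $1/3$ itself is reached.

**Theorem 3 (Sobol' points).** *For every $\varepsilon>0$ there is $d_0$ with the following property. If $d\ge d_0$, then for Gauss copulas sampled by the CDM from the Sobol' sequence, under either shift,*
$$\sup_\Sigma\mathbb ED_C^*\ge n^{-1/3-\varepsilon}\qquad\text{for infinitely many }n=2^m.$$

All these errors already occur in a single margin. For a unit vector $\boldsymbol\theta$, put
$$\mathcal E(\boldsymbol\theta)=\sup_s\mathbb E\,\big|\operatorname{err}(\mathbb 1\{\boldsymbol\theta\cdot Y\le s\})\big|.$$
This is the error in the distribution function of a linear portfolio. If $\boldsymbol\theta$ is the last row of $A$, then $\mathbb ED_C^*\ge\mathcal E(\boldsymbol\theta)$.

The rows of the Cholesky factor identify the correlation matrices diffeomorphically with a product of open hemispheres. Moreover, $\mathcal E$ is even. It is lower semicontinuous, because the expectation is continuous in $\boldsymbol\theta$ for each $s$. Hence $\sup_\Sigma\mathbb ED_C^*\ge\sup\mathcal E$.

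Since $Y$ is odd about $\boldsymbol v^*$, it differs from an affine map by $O(\ell^3)$ on a box of side $\ell$ at $\boldsymbol v^*$. On such a box, half-spaces can detect frequencies up to $\ell^{-3}$. The next lemma makes this precise. Let $H$ be the inverse of the Jacobian of $Y$ at $\boldsymbol v^*$.

**Lemma 3 (Localization at the median).** *Fix $\beta\in C_c^\infty(0,1)$. For small $\ell$, let $\prod_j[\kappa_j,\kappa_j+\ell_j]$ contain $\boldsymbol v^*$, with $\ell_j\asymp\ell$, and let $|\boldsymbol\zeta|\lesssim\ell^{-3}$. Put*
$$f(\boldsymbol v)=\mathrm e(\boldsymbol\zeta\cdot\boldsymbol v)\prod_j\beta\Big(\frac{v_j-\kappa_j}{\ell_j}\Big).$$
*Then $\mathbb E|\operatorname{err}(f)|\lesssim\ell^{-2}\sup\mathcal E$. If also $|\boldsymbol\zeta|\ge\ell^{-3}$, and $\mathcal O$ is a spherical cap of fixed radius centered at the direction of $H\boldsymbol\zeta$, then for every fixed $N$,*
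$$\mathbb E|\operatorname{err}(f)|\lesssim\ell^{-2}\sup_{\mathcal O}\mathcal E+\ell^N.$$

For the shift modulo one, take $\boldsymbol\zeta=\boldsymbol h$ in Lemma 3. Then (5) gives
$$\sup\mathcal E\gtrsim\ell^{d+2}|\hat\mu(\boldsymbol h)|\qquad\text{if }0<|\boldsymbol h|_\infty\le\ell^{-3}.\tag{7}$$

For digital shifts, we need a plane wave that resembles a given Walsh function. Let $0\le u<b^k$ have digits $u_1,\dots,u_k$. Choose an integer $\eta$ successively modulo $b,b^2,\dots,b^k$ so that
$$y_i:=\|\eta b^{-i}-u_i/b\|\le\frac1{2b},\qquad i=1,\dots,k.\tag{8}$$
This is possible because at each step the $b$ candidates for $\eta b^{-i}$ are equally spaced modulo one. Put
$$\gamma_i=\frac{\sin(\pi by_i)}{b\sin(\pi y_i)}\ge\frac2\pi,$$
with $\gamma_i=1$ if $y_i=0$.

**Lemma 4 (Walsh functions and plane waves).** *Fix $b$ and $\varsigma>0$. Let $\beta\in C_c^\infty(0,1)$ equal one on $[\delta,1-\delta]$ and be monotone on each side of this interval, with $\delta=\delta(b,\varsigma)$ small enough. If $\eta$ satisfies (8) and $|\operatorname{sinc}(\eta b^{-k})|\ge\varsigma$, then*
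$$\Big|\int_0^1\beta(x)\,\mathrm e(\eta x)\bar\chi_u(x)\,dx\Big|\ge\frac\varsigma2\prod_{i\le k}\gamma_i.$$

Both lemmas are proved in the appendix. To combine them, let $b_j^{-a_j}\asymp\ell$, and let $\boldsymbol h\ne\boldsymbol0$ satisfy $h_j<b_j^{3a_j}$. Take an elementary box with sides $b_j^{-a_j}$ whose closure contains $\boldsymbol v^*$. On its $j$th side, $\chi_{h_j}$ is a unimodular multiple of the rescaled Walsh function with index $u=\lfloor h_j/b_j^{a_j}\rfloor$.

Apply Lemma 4 with $k=2a_j$ and $|\eta_j|\le b_j^{k}/2$, so that $\varsigma=2/\pi$ is admissible. With $\zeta_j=b_j^{a_j}\eta_j$, Lemma 3 and (5) give
$$\sup\mathcal E\gtrsim\ell^{d+2}|\hat\mu(\boldsymbol h)|\prod_j\prod_{i\le2a_j}\gamma_{j,i}.\tag{9}$$

*Proof of Theorem 2.* **Part 1.** By Minkowski's theorem, the dual lattice contains an $\boldsymbol h$ with $0<|\boldsymbol h|_\infty\le n^{1/d}$. It has $\hat\mu(\boldsymbol h)=1$. Apply (7) with $\ell=n^{-1/(3d)}$.

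**Part 2.** Let $\ell=(6n)^{-1/(3d)}$, let $a_j$ be least with $b_j^{-a_j}\le\ell$, and put $M=\prod_jb_j^{3a_j}\ge6n$. By the Chinese remainder theorem, there are integers $r_j$ prime to $b_j$ such that
$$\mathrm e(i/M)=\prod_j\prod_{l\le3a_j}\mathrm e\big(r_jb_j^{\,l-1-3a_j}\,i_{j,l}\big).$$
Expand each factor in the characters of its digit. The coefficients are values of a Dirichlet kernel, so their absolute sum is at most $c_0\log b_j$, where $c_0$ is an absolute constant. The factors with $l=3a_j$ are themselves nontrivial characters, and the multipliers $f_j$ merely permute characters.

Thus $\mathrm e(i/M)$ is a linear combination of the values $\chi_{\boldsymbol h}(\boldsymbol v_i)$ with $\boldsymbol h\ne\boldsymbol0$ and $h_j<b_j^{3a_j}$. Its real part is at least $1/2$ for $0\le i<n$. Some such $\boldsymbol h$ therefore satisfies
$$|\hat\mu(\boldsymbol h)|\ge\frac12\prod_j(c_0\log b_j)^{-3a_j}.$$
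Since $3a_j=\log n/(d\log b_j)+O(1)$, (9) proves the claim with
$$\varepsilon_d=\frac2{3d}+\frac1d\sum_{j\le d}\frac{\log(\frac\pi2c_0\log b_j)}{\log b_j}=O\Big(\frac{\log\log d}{\log d}\Big).$$

**Part 3.** Fix a large integer $r$. Put $m=\lceil\log_2n\rceil$, $a=\lceil(m+r)/(3d)\rceil$ and $\ell=2^{-a}$. Let $\mathcal H$ be the set of $\boldsymbol h$ with $0\le h_j<2^{3a}$ for which $\chi_{\boldsymbol h}=1$ on the first $2^m$ points. It is an $\mathbb F_2$-space of dimension at least $3ad-m\ge r$, and $\hat\mu=1$ on it.

*Step 1: a bound for the product in (9).* Consider one coordinate and drop the index $j$. By (8), $y_1=0$ and $2y_i=\|\eta2^{1-i}\|$. So $2y_i$ equals $y_{i-1}$ if $u_{i-1}=0$, and $\frac12-y_{i-1}$ if $u_{i-1}=1$. In both cases,
$$y_i-4y_i^2=\tfrac12y_{i-1}-y_{i-1}^2.$$
Summing over $i$ gives $\sum y_i^2\le\frac16\sum y_i+\frac1{48}$.

Next, $\gamma_i=\cos\pi y_i\ge2^{-8y_i^2}$, because $-y^{-2}\log\cos\pi y$ increases on $(0,\frac14]$. Hence
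$$\prod_{j,i}\gamma_{j,i}\gtrsim2^{-4S(\boldsymbol h)/3},\qquad S(\boldsymbol h)=\sum_{j,i}y_{j,i}.$$

*Step 2: the choice of $\boldsymbol h$.* The numbers $z_i=\frac18-y_i$ satisfy
$$z_1=\tfrac18,\qquad z_i=\tfrac12(-1)^{u_{i-1}}\big(z_{i-1}+\tfrac18\big).$$
By induction, each $z_i$ is a nonnegative combination of characters of $\mathcal H$. A character has mean zero or one, so $z_i$ has nonnegative mean over $\mathcal H$. The mean of $S$ is therefore at most $ad/4$. Since $S\ge0$, some nonzero $\boldsymbol h\in\mathcal H$ has $S(\boldsymbol h)\le ad/(4(1-2^{-r}))$.

As $2^{ad}\asymp n^{1/3}$, this $\boldsymbol h$ satisfies
$$\ell^{d+2}\prod_{j,i}\gamma_{j,i}\gtrsim n^{-\frac13-\frac2{3d}-\frac1{9(1-2^{-r})}}.\tag{10}$$
For large $r$, this is the required order.

*Step 3: the choice of direction.* By equidistribution, the levels of $h_1,\dots,h_d$ add up to more than $m-t$. Each is therefore at least $3a-O(1)$. At the last nonzero digit $u_i$ we have $\|\eta_j2^{-i}\|\ge\frac14$, and each further halving reduces this distance by a factor of at most two. Thus $\|\eta_j2^{-2a}\|\gtrsim1$.

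We may now add $2^{2a}N_j$ to $\eta_j$, for any fixed integer vector $(N_1,\dots,N_d)$. This preserves (8), and the sinc factors in Lemma 4 stay bounded away from zero. The last rows of the Cholesky factors of matrices in $\mathcal U$ form an open set. Choose the integer vector so long, and in such a direction, that $|\boldsymbol\zeta|\ge\ell^{-3}$ and a cap of fixed radius around the direction of $H\boldsymbol\zeta$ lies in that set. The second part of Lemma 3, together with (5) and (10), completes the proof. ∎

*Proof of Corollary 2.* Let $\mathcal G_k$ be the set of $\Sigma$ whose last Cholesky row $\boldsymbol\theta$ satisfies $n^\alpha\mathcal E(\boldsymbol\theta)>k$ for some $n=2^m$. It is open by lower semicontinuity, and dense by the proof of Part 3. Apply Baire's theorem to $\bigcap_k\mathcal G_k$. ∎

The proof of Theorem 3 finds a group of Sobol' coordinates whose digits satisfy a sparse linear relation nearly as early as the net property allows.

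*Proof of Theorem 3.* Fix $K=2^\kappa\ge2$, and then a large degree $k$.

*Step 1: an affine space of primitive polynomials.* The number of primitive polynomials of degree $k$ is Euler's function of $2^k-1$ divided by $k$, which is at least a constant times $2^k/k^2$. For each $u\le k$, they therefore have density at least a constant times $k^{-2}$ in some coset of the space of polynomials of degree less than $u$.

We use the cube argument of Szemerédi (1969). If $S\subset\mathbb F_2^u$ has density $\delta$ and at least two elements, counting pairs gives $w\ne0$ such that $S\cap(S+w)$ has density at least $\delta^2/2$. Pass to the quotient by $w$ and repeat. For a suitable $u=O_\kappa(\log k)$, this can be done $\kappa$ times. We obtain a polynomial $p$ of degree $k$ and a $\kappa$-dimensional space $V$ of polynomials of degree less than $u$ such that every $p+w$, $w\in V$, is primitive.

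The polynomial $\prod_{w\in V}(X+w)$ is additive in $X$, so its derivative in $X$ is constant. Consequently,
$$\sum_{w\in V}\frac1{p+w}=\frac{\prod_{w\ne0}w}{\prod_w(p+w)}.$$
The expansion of this sum in powers of $1/x$ starts at $x^{-M}$, with $M\ge K(k-u)>k$. Let $J$ be the set of the $K$ corresponding coordinates, and let $d\ge d_0=\max J$.

*Step 2: a relation between digits.* Write row $l$ of the matrix belonging to a polynomial $p$ as $R_l=\sum_rm_{l,r}x^{-r}$; this description is standard (Tezuka 1995). By (2) and triangularity, $pR_k=1$ and $pR_l=R_{l-k}$ for $l>k$. Thus $R_{ik}=p^{-i}$.

For $L=k2^r$, the $L$th rows of the coordinates in $J$ therefore add up to
$$\Big(\sum_{w\in V}\frac1{p+w}\Big)^{2^r},$$
which starts at $x^{-M2^r}$. So the $L$th digits of these coordinates have even sum at each of the first $n=2^{M2^r-1}$ points.

*Step 3: conclusion.* A half-space in the Gaussian coordinates indexed by $J$ is also a half-space in $\mathbb R^d$. We may thus apply (7) and (9) in dimension $K$, with $\ell=2^{-\lceil L/3\rceil}$.

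For the digital shift, take $h_j=2^{L-1}$ for $j\in J$. Then $\hat\mu(\boldsymbol h)=1$, and at most two of the factors $\gamma_{j,i}$ in each coordinate differ from one.

For the shift modulo one, note that $\prod_{j\in J}\sin(2^L\pi v_j)\ge0$ at all $n$ points. Each coordinate runs through $\{0,1/n,\dots,(n-1)/n\}$, and $n/2^L\to\infty$. For large $r$, every factor therefore has modulus at least $1/(4K)$ at half of the points or more. Expanding the sines shows that $|\hat\mu(\boldsymbol h)|\gtrsim1$ for some $\boldsymbol h$ with $h_j=\pm2^{L-1}$, $j\in J$.

In both cases,
$$\sup\mathcal E\gtrsim\ell^{K+2}\asymp n^{-(K+2)k/(3M)},\qquad\frac{(K+2)k}{3M}\le\frac13\Big(1+\frac2K\Big)\frac k{k-u}.$$
The last expression is below $1/3+\varepsilon$ if first $K$ and then $k$ are large enough. ∎

### 4.3 Almost every correlation matrix

The set in Corollary 2 is topologically large, but for Gauss copulas it is small in measure. Let $\varpi$ be the law of $\Sigma$ when the Cholesky rows are independent and uniform on their hemispheres. It has the same null sets as Lebesgue measure.

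**Theorem 4 (Typical Gauss copulas).** *For every $P_n\subset(0,1)^d$, without any randomization, the CDM sample satisfies*
$$\int D_C^*\,d\varpi(\Sigma)\lesssim D^{1/2}\Lambda^d.$$
*For any low-discrepancy sequence, either shift and almost every $\Sigma$, we have $\mathbb ED_C^*=O(n^{-1/2+\varepsilon})$ along $n=2^m$, for every $\varepsilon>0$.*

*Proof.* Let $G$ be lower triangular with independent standard normal entries. Consider the event that its diagonal is positive and its rows have lengths in $[1,2]$. This event has a fixed positive probability. Conditionally on it, normalizing the rows gives the law $\varpi$, and the normalization does not affect $D_C^*$.

On this event, apply Lemma 2 to $\boldsymbol x_i=Gq(\boldsymbol v_i)$ with $T=D^{-1/2}$; again we may assume $D$ small. By (1), the counting term is $O(1/T)$.

Without conditioning, the coordinates of $G^\top\boldsymbol\omega$ are independent centered normal variables, with variances $\tau_j^2$, say. Writing $\rho=\mu_n-\lambda$, we get
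$$\mathbb E_G|\Delta(\boldsymbol\omega)|^2=\iint\prod_j\exp\big(-2\pi^2\tau_j^2(q(v_j)-q(v_j'))^2\big)\,d\rho(\boldsymbol v)\,d\rho(\boldsymbol v').$$
For fixed $\boldsymbol v'$, each factor is unimodal with maximum one. The product is thus an average of indicators of boxes. By (1), the double integral is at most $2^{d+1}D$, which proves the first claim. The second follows from (3), Markov's inequality and the Borel–Cantelli lemma. ∎

## 5 Conclusion and discussion

For randomly shifted samples from Gauss copulas, the Hlawka–Mück exponent $1/d$ is far too pessimistic. It can be replaced by $1/3$ or $1/5$ for every correlation matrix, and by $1/2$ for almost every one. The hope that the CDM preserves low discrepancy is, however, too optimistic. In sufficiently high dimension, lattice rules, generalized Halton points and Sobol' points all lose to Monte Carlo by a power of $n$ for some correlation matrices.

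Scrambling removes this loss. For scrambled $(t,m,d)$-nets, the variance is at most a constant times the Monte Carlo variance (Owen 1998). Lemma 2 then gives $\mathbb ED_C^*\lesssim n^{-1/2}\log^dn$ for every Gauss copula. This is a reason to prefer scrambling to a digital shift when probabilities or quantiles are estimated.

Our results are asymptotic, and their constants depend on $d$. The dimension $d_0$ in Theorem 3 is very large. We make no claim about the sample size at which the loss becomes visible, so there is no conflict with the experiments of Cambou et al. (2017).

The exact exponent for digital shifts remains open; in high dimension, it lies between $1/5$ and $1/3+o(1)$. It is also open whether Theorem 1 holds without randomization, and whether it extends to the CDM for $t$ and Archimedean copulas.

## Appendix

### Proofs

We use van der Corput's two tests (Stein 1993, Chapter VIII). Let $G$ be a bounded monotone amplitude on an interval. If $\psi'$ is monotone and $|\psi'|\ge x$, then $|\int G\,\mathrm e(\psi)|\lesssim x^{-1}\sup|G|$. If $|\psi''|\ge x$, the same holds with $x^{-1/2}$ in place of $x^{-1}$.

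*Proof of Lemma 2.* Convolve both distributions with the density $\prod_jT\operatorname{sinc}^2(Tx_j)$, whose Fourier transform is supported in $[-T,T]^d$ and bounded by one. This density gives mass at least $3/4$ to $[-a,a]^d$ for some $a\asymp1/T$.

Let $\delta=\sup|F_n-F|$. The function $F_n$ is monotone, and $F$ is 1-Lipschitz in each variable. Near a point where $\delta$ is almost attained, $F_n-F$ therefore keeps its sign and has modulus at least $\delta-O(a)$ on a cube of side $2a$. At the center of that cube, the smoothed difference has modulus at least $\frac34\delta-\frac14\delta-O(a)$.

It remains to bound the smoothed difference on an orthant. Intersecting the orthant with $[-T,T]^d$ changes it by at most a constant times the first two terms of the lemma. The indicator of the resulting box has Fourier transform bounded by $\prod_j\min(2T,1/|\omega_j|)$. Fourier inversion gives the third term. ∎

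*Proof of Proposition 1.* The case $L=0$ is trivial. For $h\ne0$,
$$\hat g_\xi(h)=\int_{\mathbb R}\mathrm e(\psi(z))\varphi(z)\,dz,\qquad\psi'(z)=\xi-h\varphi(z),\quad\psi''(z)=hz\varphi(z).$$
Let $0<\delta\le1$. Apply the second test on $\delta\le|z|\le1$ and on each range $r\le|z|\le r+1$, $r\ge1$. Since $\sum_r\varphi(r)\varphi(r+1)^{-1/2}<\infty$, the region $|z|\ge\delta$ contributes $\lesssim(|h|\delta)^{-1/2}$.

Put $\xi_0=\xi/\varphi(0)$ and $E=\min(|h-\xi_0|,|h|)$. If $E\le|h|^{1/3}$, take $\delta=|h|^{-1/3}$ and bound the central integral by the length of its range. Otherwise, take $\delta=(E/|h|)^{1/2}$. Then $|\psi'|\ge\varphi(0)E/2$ on $|z|\le\delta$, so by the first test this region contributes $\lesssim1/E\le(|h|E)^{-1/4}$. In both cases,
$$|\hat g_\xi(h)|^2\lesssim|h|^{-1/2}\max(E,|h|^{1/3})^{-1/2}.$$

At most $2^{L-l+1}$ blocks meet $S_L$. Order them by distance from $\xi_0$. The first four contribute $\lesssim2^{-2L/3}$. On the part of the $k$th block that lies in $S_L$, for $k>4$, we have $E\gtrsim k2^l$. The total is
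$$\lesssim2^{-2L/3}+2^{-L/2}\sum_{k\le2^{L-l+1}}(k2^l)^{-1/2}\lesssim2^{-2L/3}+2^{-l}.\qquad∎$$

*Proof of Proposition 2.* Write $g=g_\xi$. The sum is at most one by Parseval's identity, so we may assume $N=b^l$ with $l\ge4$. Then $|\xi|\asymp N$. Put $\rho=b^{-\lfloor l/2\rfloor}\asymp N^{-1/2}$, and
$$I_a=[a\rho,(a+1)\rho),\qquad c_a=\max\big(1,\operatorname{dist}(I_a,\tfrac12)/\rho\big),\qquad0\le a<1/\rho.$$
Call $w$ *separable* if $w((a+x)\rho)=w_1(a)w_2(x)$ for $0\le x<1$, with $|w_1|,|w_2|\le1$. Every Walsh function is separable.

*Step 1: a bilinear estimate.* Let $w$ be separable, let $G=1$ or $G=q'$, and put $G_a=\sup_{I_a}G$. We claim that, for any set $\mathcal A$ of indices with finite $G_a$,
$$\Big|\sum_{a\in\mathcal A}\int_{I_a}wGg\Big|^2\lesssim\rho\log N\sum_{a\in\mathcal A}\frac{G_a^2}{c_a}.\tag{11}$$

A cell containing $\frac12$ in its interior can be bounded trivially. We may therefore assume that all cells lie on one side of $\frac12$. By the Cauchy–Schwarz inequality in $x$, the left side is at most
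$$\rho^2\sum_{a,a'\in\mathcal A}\Big|\int_0^1G(v)G(v')\,\mathrm e(\psi(x))\,dx\Big|,$$
where $v=(a+x)\rho$, $v'=(a'+x)\rho$ and $\psi=\xi(q(v)-q(v'))$. The amplitude is monotone in $x$.

We have $q'''=(1+2q^2)(q')^3\ge1$ and $q''(\frac12)=0$. For $a\ne a'$, it follows that $\psi'$ is monotone and
$$|\psi'|\ge\tfrac12|\xi|\rho\,|v-v'|\big(|v-\tfrac12|+|v'-\tfrac12|\big)\gtrsim\rho\,|a-a'|\max(c_a,c_{a'}).$$
By the first test, the integral is
$$\lesssim\frac1{\rho|a-a'|}\Big(\frac{G_a^2}{c_a}+\frac{G_{a'}^2}{c_{a'}}\Big).$$
Summing over $a\ne a'$ gives the right side of (11). The diagonal terms obey the same bound, since $c_a\le1/\rho$.

*Step 2: individual coefficients.* Let $h$ have level $L$, put $s=\max(1,b^L/N)$, and suppose $s\le1/\rho$. We claim that
$$|\hat g(h)|^2\lesssim\rho s^{-1}\log^2N.\tag{12}$$
For $s=1$, this is (11) with $G=1$, because $\sum_a1/c_a\lesssim\log N$.

Let $s>1$. The cells outside $[1/s,1-1/s)$ satisfy $\sum1/c_a\lesssim s^{-1}\log N$, so (11) with $G=1$ bounds their contribution as required.

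On the remaining cells, integrate by parts. The primitive $W(v)=\int_0^v\bar\chi_h$ vanishes at all multiples of $b^{1-L}$, and in particular at the ends of the cells. The function $b^{L-1}W$ is separable. The integral becomes $-2\pi\mathrm i\,\xi\int Wq'g$, and $|\xi|b^{1-L}\lesssim1/s$.

Mills' inequality gives $q'(v)\lesssim1/\min(v,1-v)$. For $G=q'$, these cells therefore satisfy
$$\sum_a\frac{G_a^2}{c_a}\lesssim\log N+\rho\sum_{a\ge1/(s\rho)}(a\rho)^{-2}\lesssim\log N+s.$$
By (11), the square of their contribution is $\lesssim s^{-2}\rho\log N\,(\log N+s)$. This proves (12).

*Step 3: summation.* The levels up to $l$ form one block, and each higher level consists of at most $s$ blocks. By (12), the indices $h<N/\rho$ contribute $\lesssim\rho\log^3N$.

The other indices contribute at most the squared $L_2$ distance from $g$ to the functions that are constant on $b$-adic intervals of length $\rho/N$. After clipping at $\rho$, this squared distance is seen to be $\lesssim\rho+(\rho/N)|\xi|\sqrt{\log N}\lesssim\rho\sqrt{\log N}$. ∎

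*Proof of Lemma 3.* By oddness, $Y^{-1}(\boldsymbol x)=\boldsymbol v^*+H\boldsymbol x+O(|\boldsymbol x|^3)$. Put $f_0(\boldsymbol z)=f(Y^{-1}(\ell\boldsymbol z))$, which is supported in a fixed ball. On that ball,
$$Y^{-1}(\ell\boldsymbol z)-\boldsymbol v^*-\ell H\boldsymbol z$$
and all its derivatives in $\boldsymbol z$ are $O(\ell^3)$. Since $|\boldsymbol\zeta|\lesssim\ell^{-3}$, we can write $f_0(\boldsymbol z)=a(\boldsymbol z)\mathrm e(\boldsymbol\eta\cdot\boldsymbol z)$ with $\boldsymbol\eta=\ell H\boldsymbol\zeta$, where each derivative of $a$ is bounded uniformly in $\ell$.

The Fourier transform $\mathcal Ff_0$ and its gradient are therefore $\lesssim(1+|\boldsymbol\omega-\boldsymbol\eta|)^{-N}$ for every fixed $N$. Fourier inversion in polar coordinates gives
$$f_0(\boldsymbol z)=\int_{S^{d-1}}G_{\boldsymbol\theta}(\boldsymbol\theta\cdot\boldsymbol z)\,d\boldsymbol\theta,\qquad G_{\boldsymbol\theta}(s)=\int_0^\infty\mathcal Ff_0(r\boldsymbol\theta)\,r^{d-1}\mathrm e(rs)\,dr.$$

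By Cauchy–Schwarz and Plancherel, $\|G_{\boldsymbol\theta}'\|_1$ is at most a constant times the Sobolev $H^1(\mathbb R)$ norm of $r\mapsto(r^+)^d\mathcal Ff_0(r\boldsymbol\theta)$. This function and its derivative are majorized by a multiple of $(1+r)^d(1+|r\boldsymbol\theta-\boldsymbol\eta|)^{-N}$. The majorant varies by a bounded factor on unit intervals, so its $L_2$ norm is at most a constant times its $L_1$ norm. For large $N$, we obtain
$$\int\|G'_{\boldsymbol\theta}\|_1\,d\boldsymbol\theta\lesssim\int_{\mathbb R^d}\frac{(1+|\boldsymbol\omega|)^d}{|\boldsymbol\omega|^{d-1}}(1+|\boldsymbol\omega-\boldsymbol\eta|)^{-N}d\boldsymbol\omega\lesssim1+|\boldsymbol\eta|\lesssim\ell^{-2}.$$

Since $G_{\boldsymbol\theta}$ vanishes at infinity,
$$f(\boldsymbol v)=-\iint\mathbb 1\{\boldsymbol\theta\cdot Y(\boldsymbol v)\le\ell s\}\,G_{\boldsymbol\theta}'(s)\,ds\,d\boldsymbol\theta.$$
Linearity of the error proves the first claim.

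If $|\boldsymbol\zeta|\ge\ell^{-3}$, then $|\boldsymbol\eta|\asymp\ell^{-2}$. For directions outside $\mathcal O$, we have $|\boldsymbol\omega-\boldsymbol\eta|\gtrsim|\boldsymbol\omega|+|\boldsymbol\eta|$. These directions contribute less than any fixed power of $\ell$, which proves the second claim. ∎

*Proof of Lemma 4.* The digits of a uniform variable are independent, so
$$\Gamma:=\Big|\int_0^1\mathrm e(\eta x)\bar\chi_u(x)\,dx\Big|=|\operatorname{sinc}(\eta b^{-k})|\prod_{i\le k}\gamma_i.$$
Over a $b$-adic interval of length $b^{-l}$ with $l\le k$, the modulus of the integral is obtained by replacing $\gamma_1\cdots\gamma_l$ with $b^{-l}$. For $l>k$, it is at most $b^{-l}$. Since $\gamma_i\ge2/\pi$ and $b\ge2$, in both cases it is at most $(\pi/4)^l\,\Gamma/\varsigma$.

An interval of length at most $\delta$ is, up to a null set, a disjoint union of at most $2b$ such intervals of each length $b^{-l}\le\delta$. For small $\delta$, the integral over it therefore has modulus at most $\Gamma/4$. Finally, $1-\beta$ is an average of indicators of unions of two such intervals. Inserting $\beta$ thus changes the integral by at most $\Gamma/2$. ∎
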